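# Perfect Sampling of the Planar Q-Ising with Log-concave Noise at Every Temperature in Time $2^{O(Q)}\mathrm{poly}(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamamoto, Kijima and Matsui gave a perfect sampler for the posterior of the Q-Ising on a square lattice with $n$ vertices. Their analysis needs a weak prior, $\beta=O(1/Q^2)$, or, for Gaussian noise, strong data, $\alpha\ge 8Q^2\beta+3\ln(Q/2)$. We ask how far these conditions can be relaxed. For their sampler and Gaussian noise, the best possible coefficient of $\beta$ is $8Q-12$: just below it, for large $\beta$, a checkerboard image forces $\Omega(n^{3/2})$ updates. Our main result is that, for log-concave noise, a different sampler needs no condition on $\beta$. It works on every planar graph and for every observed image, and its expected running time is $2^{O(Q)}$ times a polynomial in the length of the (rational) input. For Gaussian noise, the factor $2^{O(Q)}$ can be replaced by $2^{O(1/\alpha)}$, so for fixed $\alpha$ the time is polynomial in both $n$ and $Q$. The proof rests on a recursion that changes boundary values by one level and determines a planar partition function within a factor of two.

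## 1 Introduction

A perfect sampler is a randomized algorithm whose output has exactly a prescribed distribution. The best-known construction is the coupling from the past (CFTP) of Propp and Wilson [16], which turns a monotone Markov chain into such an algorithm. It is efficient only if the chain mixes rapidly, so its analyses come with conditions on the parameters. Such a condition may reflect a limit of the proof, of the chain, or of every algorithm.

This paper studies that question for the Q-Ising, a prior for grey-scale images in the Bayesian restoration framework of Geman and Geman [7]. Let $G=(V,E)$ be a graph on $n$ vertices, let $[Q]=\{1,\dots,Q\}$, and let $D(k,j)$ be the likelihood of observing $j$ at a pixel of true level $k$. Given an observed image $y$, the posterior on $[Q]^V$ is

$$\pi(x)\ \propto\ \prod_{v\in V}D(x(v),y(v))\cdot\exp\Big(-\beta\sum_{(u,v)\in E}(x(u)-x(v))^2\Big).\tag{1}$$

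The noise is *log-concave* if each function $k\mapsto D(k,j)$ is log-concave. Examples are Laplace noise and *Gaussian* noise, $D(k,j)\propto e^{-\alpha(k-j)^2}$.

Gibbs [8] bounded the convergence time of the Gibbs sampler for continuous grey levels. Yamamoto, Kijima and Matsui [19] treated (1) on the square lattice. They showed that monotone CFTP takes expected time $O(n\log n)$ for any noise if $\beta=O(1/Q^2)$, and for Gaussian noise if $\alpha\ge 8Q^2\beta+3\ln(Q/2)$. Anand and Jerrum [1] gave a perfect sampler for spin systems on $\mathbb Z^2$ that assumes only weak spatial mixing.

At low temperature, spatial mixing can fail and the Gibbs sampler can be exponentially slow [18]. For $Q=2$ and fields of one sign, other methods work at all temperatures [13, 5]. An image produces fields of both signs, and then the problem on general graphs is as hard as approximately counting independent sets in bipartite graphs [10]. For that problem, Liu and Yin [15] recently obtained running time $\exp(\tilde O(n^{1/3}))$. Planarity alone does not make a spin system tractable [11]. Our subject is $Q\ge3$, where we know of no earlier polynomial-time sampler, even an approximate one on the square lattice, that covers Gaussian noise for all $\alpha$, $\beta$ and $y$.

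**Remark 1.** *Replacing $x(v)$ by the indicators of $x(v)>k$ turns (1) into a two-valued ferromagnet, which is how a most likely image is computed [12]. This encoding destroys planarity. Already for $Q=3$ on the $L\times L$ lattice, the new graph has a $K_L$ minor: join row $i$ of one layer to column $i$ of the other. We therefore work with the $Q$ levels directly.*

We assume that $e^{-\alpha}$, $e^{-\beta}$ and the values of $D$ are rationals of at most $b$ bits. Our samplers use fair random bits.

**Theorem 1.1** (log-concave noise). *There is a perfect sampler for (1) whose expected running time is $2^{O(Q)}(nb)^{O(1)}$ for every planar graph, every $\beta\ge0$, every log-concave noise and every $y$.*

**Theorem 1.2** (Gaussian noise). *For Gaussian noise, there is a perfect sampler for (1) whose expected running time is $2^{O(1/\alpha)}(nQb)^{O(1)}$ for every planar graph, all $\alpha>0$ and $\beta\ge0$, and every $y\in[Q]^V$.*

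**Theorem 1.3** (the limit of monotone CFTP). *Consider the sampler of [19] on the $L\times L$ lattice, with $n=L^2$, $Q\ge2$ and Gaussian noise.*

*(a) If $\alpha\ge(8Q-12)\beta+4$, its expected number of updates is $O(n\log(nQ))$ for every $y\in[Q]^V$.*

*(b) Let $\max\{0,8Q-20\}<r<8Q-12$. If $\alpha=r\beta$, $\beta\ge\beta_0(Q,r)$, and $y$ is the checkerboard with values $1$ and $Q$, its expected number of updates is $\Omega(n^{3/2})$.*

**Remark 2.** *By Theorem 1.3, the coefficient $8Q^2$ of [19] can be lowered to $8Q-12$, and no further for that sampler. Theorem 1.1 gives polynomial time whenever $Q=O(\log n)$, and Theorem 1.2 whenever the noise variance is $O(\log n)$. The exponents are absolute constants, but they are very large. We do not treat noise that is not log-concave; see Remark 3.*

The main new step is Theorem 3.3. It builds a sample with given boundary values from samples whose boundary values are raised, or lowered, by one level on opposite arcs. Log-concavity and planarity together make the two options exactly complementary. A recursion of depth $O(Q+\log n)$ then reduces all boundary conditions to a short list, for which samples can be stored.

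Several tools are borrowed. The cluster swap and the log-concavity of marginals are due to Sheffield [17, Chapter 8]. Sequential sampling with rejection is from Jerrum, Valiant and Vazirani [14]. Reusing one stock of samples for exponentially many queries, with rejection to keep errors from accumulating, follows Arenas et al. [2]. Making a sampler exact by a rare exhaustive computation follows Göbel et al. [9].

## 2 The probability model and the cluster swap

### 2.1 The probability model

A function $\phi:\mathbb Z\to[0,\infty)$ is *log-concave* if its support is a nonempty interval and $\phi(k)^2\ge\phi(k-1)\phi(k+1)$ for all $k$. Such a function satisfies

$$\phi(i')\phi(j')\ge\phi(i)\phi(j)\quad\text{if } i',j' \text{ lie between } i \text{ and } j \text{ and } i'+j'=i+j.\tag{2}$$

A *convex system with $Q$ levels* consists of a simple planar graph $G$ with oriented edges, a log-concave $\phi_v$ supported in $[Q]$ for each vertex, and a positive log-concave $\phi_e$ for each edge. Put

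$$w(x)=\prod_{v\in V}\phi_v(x(v))\prod_{e=(u,v)\in E}\phi_e(x(u)-x(v)),\qquad Z=\sum_x w(x),\qquad \pi=w/Z.$$

The posterior (1) with log-concave noise is of this form, and we prove Theorem 1.1 for all convex systems.

The input lists the rational values of $\phi_v$ on $[Q]$ and of $\phi_e$ on $\{-Q,\dots,Q\}$. We write $N\ge nQ$ for its length. Other values of $\phi_e$ do not affect $w$, and we define them by continuing geometrically. We assume that $Q\ge2$. We also assume that $G$ is connected, adding edges with $\phi_e\equiv1$ if necessary. Throughout, $\gamma=1/(1000n)$.

It is convenient to put every factor on an edge. Attach to each $v$ a pendant vertex $v^\circ$, its *anchor*, fixed at the value $0$, and give the edge $(v,v^\circ)$ the function $\phi_v$. Adding $1$ at all vertices, anchors included, then preserves the weight.

### 2.2 The cluster swap

Consider any finite graph with log-concave functions on its edges and with some vertices designated as *fixed*. A configuration is an integer function on the vertices, and its *type* is its restriction to the fixed vertices. Let $Z(\tau)$ be the total weight of the configurations of type $\tau$, and let $\mu_\tau=w/Z(\tau)$ be their distribution. All types used below satisfy $0<Z(\tau)<\infty$.

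For configurations $x,z$ and an edge $e=(u,v)$, put

$$a_e=\phi_e(x(u)-x(v))\,\phi_e(z(u)-z(v)),\qquad b_e=\phi_e(z(u)-x(v))\,\phi_e(x(u)-z(v)).$$

For a set $\omega$ of edges, define the weight of the triple $(x,z,\omega)$ by

$$w(x,z,\omega)=\prod_{e\in\omega}\max\{a_e-b_e,0\}\prod_{e\notin\omega}\min\{a_e,b_e\}.$$

A *cluster* is a connected component of the spanning subgraph with edge set $\omega$. To *swap* a set of vertices is to exchange the values of $x$ and $z$ on it.

**Lemma 2.1** ([17]).

*(a) $\sum_\omega w(x,z,\omega)=w(x)w(z)$.*

*(b) Swapping a union of clusters preserves $w(x,z,\omega)$.*

*(c) If $w(x,z,\omega)>0$, the sign of $x-z$ (positive, zero or negative) is constant on each cluster.*

*Proof.* The two possible factors of $e$ sum to $a_e$, which gives (a). Swapping both ends of $e$, or neither, preserves $a_e$ and $b_e$. Swapping one end exchanges them, and this happens only when $e\notin\omega$. This gives (b).

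For (c), suppose that $x-z$ is nonnegative at one end of $e$ and nonpositive at the other. The arguments of $\phi_e$ in $b_e$ then lie between those in $a_e$ and have the same sum. By (2) we have $b_e\ge a_e$, so $e\notin\omega$. □

To *draw bonds* for a pair of positive weight is to put each edge $e$ in $\omega$ independently with probability $\max\{1-b_e/a_e,0\}$. If $x$ and $z$ are independent samples of given types, the resulting triple has probability proportional to its weight.

**Lemma 2.2.** *Let $\sigma\le\sigma'$ be types. Given $z'$ of type $\sigma'$ and positive weight, draw $s\sim\mu_\sigma$, draw bonds for $(s,z')$, and swap all clusters that contain no fixed vertex. Let $z$ be the first configuration of the resulting pair. Then $z\le z'$. Moreover, if $z'\sim\mu_{\sigma'}$, then $z\sim\mu_\sigma$.*

*Proof.* On a swapped cluster, $z=z'$. Every other cluster contains a fixed vertex, so on it $z=s\le z'$ by Lemma 2.1(c). The swap is a weight-preserving involution on the triples of types $(\sigma,\sigma')$, so it preserves their distribution. □

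## 3 The Perfect Sampler

### 3.1 The reduction to counting

We first recall the method of [14]. Let $w$ be a weight on $[Q]^t$, where $t\le n$, with total $Z>0$. For a nonempty prefix $\xi$, let $Z[\xi]$ be the total weight of its extensions. Figure 1 uses estimates $\hat Z[\xi]$ of these numbers.

> **step 1:** Start from the empty prefix. Repeatedly extend the current prefix $\xi$ by $k\in[Q]$, chosen with probability proportional to $\hat Z[\xi k]$, until a full configuration $x$ is obtained.
>
> **step 2:** Let $p(x)$ be the product of the probabilities of the choices made, and let $U=\sum_{k\in[Q]}\hat Z[k]$.
>
> **step 3:** Return $x$ with probability $\min\{1,\,w(x)/(2Up(x))\}$. Otherwise, or if a step was undefined, fail.

Figure 1: One attempt

**Lemma 3.1.** *If the $\hat Z[\xi]$ are fixed numbers with relative error at most $\gamma$, an attempt returns each $x$ with probability exactly $w(x)/(2U)$. It succeeds with probability $Z/(2U)\ge0.49$.*

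*Proof.* The number $p(x)$ is within a factor $((1+\gamma)/(1-\gamma))^n<1.01$ of $w(x)/Z$, and $|U/Z-1|\le\gamma$. Hence the minimum in step 3 is its second term. □

Our estimates will occasionally be wrong. The next lemma removes the resulting bias, in the manner of [9].

**Lemma 3.2.** *Suppose that an algorithm running in at most $T\ge N$ steps estimates any given $Z[\xi]$ of a convex system within relative error $\gamma$, with probability at least $3/4$. Then $\pi$ has a perfect sampler with expected running time $T^{O(1)}$.*

*Proof.* Repeat attempts until one succeeds. In each attempt, take $\hat Z[\xi]$ to be the median of $k$ fresh runs of the algorithm, with $k$ odd. Let $\nu$ be the output distribution.

Imagine that the medians for all prefixes are drawn before each attempt. By Hoeffding's inequality, they are all accurate except with probability $\zeta\le2Q^ne^{-k/8}$. By Lemma 3.1, an attempt returns $x$ with probability $c\pi(x)+f(x)$, where $c\ge0.49(1-\zeta)$, $f\ge0$ and $\sum_x f(x)\le\zeta$. For $\zeta\le1/4$ this gives $\nu(x)\le\pi(x)+3\zeta$.

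Also, $\nu$ vanishes where $\pi$ does, and the positive values of $\pi$ are at least $2^{-O(N)}$. So for any $\delta\in(0,1)$, some $k=O(N+\log(1/\delta))$ ensures $(1-\delta)\nu\le\pi$.

The distribution $\nu$ can be computed exactly. One run has at most $2^T$ outcomes, which we enumerate. The law of a median follows by binomial sums. An attempt inspects at most $nQ\le T$ independent medians. Thus $\nu$ and $\pi$ can be tabulated in time $2^{CT^2}k^{O(1)}$, for an absolute integer constant $C$.

Take $\delta=2^{-CT^2}$. With probability $1-\delta$, sample from $\nu$ as above. With probability $\delta$, tabulate the distribution $(\pi-(1-\delta)\nu)/\delta$ and sample from it. The output has law $\pi$. If $C$ is large enough, the second branch contributes only $T^{O(1)}$ to the expected time. □

Fixing a prefix restricts some of the $\phi_v$ to single points. This gives either another convex system or a weight that is visibly zero. It therefore remains to estimate $Z$ for convex systems.

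### 3.2 The four-arc recursion

Number the vertices $v_1,\dots,v_n$ in reverse breadth-first order, so that $\{v_{t+1},\dots,v_n\}$ is connected for each $t<n$. Let $H_t$ consist of the subgraph induced by $v_1,\dots,v_t$, their anchors, and the edges of $G$ that leave this set. Each leaving edge receives its own fixed outer end, called a *terminal*. There are at most $3n$ terminals.

A *pattern* assigns a value in $[Q]$ to each terminal. We regard it as a type, with the anchors at $0$. We write $Z_t(\tau)$ for its partition function and omit $t$ when it is fixed.

In a plane embedding, contract $\{v_{t+1},\dots,v_n\}$ to one vertex $o$. The order of the edges around $o$ is a cyclic order of the terminals. Let $A_1,A_2,A_3,A_4$ be sets of terminals, possibly empty, that lie in four disjoint arcs in this order. Then

$$\text{every } A_1\text{–}A_3 \text{ path in } H_t \text{ shares a vertex with every } A_2\text{–}A_4 \text{ path.}\tag{3}$$

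Indeed, the first path closes to a simple closed curve through $o$, and the end edges of the second leave $o$ on opposite sides of this curve.

Let $\tau$ be a pattern, and suppose that the following are also patterns:

$$\tau_1=\tau+1_{A_1},\qquad\tau_3=\tau+1_{A_3},\qquad\tau^+=\tau+1_{A_1\cup A_3},$$
$$\tau_2=\tau-1_{A_2},\qquad\tau_4=\tau-1_{A_4},\qquad\tau^-=\tau-1_{A_2\cup A_4}.$$

Define

$$W^+=\frac{Z(\tau_1)Z(\tau_3)}{Z(\tau^+)},\qquad W^-=\frac{Z(\tau_2)Z(\tau_4)}{Z(\tau^-)}.$$

Call a pair $(x,z)$ *crossed* if some $A_1$–$A_3$ path has $x<z$ at all its vertices. The procedure in Figure 2 uses at most three samples.

> **step 1:** Go to step 2 with probability $W^+/(W^++W^-)$, and to step 3 otherwise.
>
> **step 2:** Draw an independent pair from $\mu_{\tau_1}\times\mu_{\tau_3}$, draw bonds, and swap the clusters that meet $A_1$. Call the result $(x,z)$. Return $x$ if $(x,z)$ is not crossed, and fail otherwise.
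>
> **step 3:** Draw an independent pair from $\mu_{\tau_2}\times\mu_{\tau_4}$, draw bonds, and swap the clusters that meet $A_2$. Call the result $(x,z')$. Apply Lemma 2.2 to $z'+1$, with $\sigma=\tau^+$, to obtain $z\le z'+1$. Return $x$ if $(x,z)$ is crossed, and fail otherwise.

Figure 2: One round

**Theorem 3.3.** *We have $W^+,W^-\le Z(\tau)$. A round returns each $x$ of type $\tau$ with probability $w(x)/(W^++W^-)$. In particular,*

$$Z(\tau)\le W^++W^-\le2Z(\tau),\tag{4}$$

*and a round succeeds with probability at least $1/2$.*

*Proof.* Take a triple of positive weight and types $(\tau_1,\tau_3)$. The only fixed vertices at which the first configuration exceeds the second are those of $A_1$. By Lemma 2.1(c), the clusters meeting $A_1$ contain no other fixed vertices. Swapping them gives a triple of types $(\tau,\tau^+)$ in which no cluster meets both $A_1$ and $A_3$.

Conversely, take a triple of the latter kind with positive weight. Its clusters meeting $A_1$ again contain no other fixed vertices, and the same swap returns it to types $(\tau_1,\tau_3)$. So the swap is a weight-preserving bijection between these two sets of triples. By Lemma 2.1(a), $Z(\tau_1)Z(\tau_3)\le Z(\tau)Z(\tau^+)$, that is, $W^+\le Z(\tau)$.

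In the same way, the swap in step 3 is a weight-preserving bijection onto the positive-weight triples of types $(\tau,\tau^-)$ in which no cluster meets both $A_2$ and $A_4$. Hence $W^-\le Z(\tau)$.

For $x$ of type $\tau$, put

$$g(x)=\mu_{\tau^+}\{z:(x,z)\text{ is crossed}\}.$$

*Step 2.* Suppose that $(x,z)$, of types $(\tau,\tau^+)$, is not crossed. Since $x<z$ on $A_1$, Lemma 2.1(c) shows that no positive-weight triple $(x,z,\omega)$ has a cluster meeting both $A_1$ and $A_3$. All these triples are therefore in the image of the bijection. The swap produces $(x,z)$ with probability

$$\frac{w(x)w(z)}{Z(\tau_1)Z(\tau_3)}=\frac{w(x)}{W^+}\,\mu_{\tau^+}(z).$$

Thus step 2 returns $x$ with probability $w(x)(1-g(x))/W^+$.

*Step 3.* The configuration $z'+1$ has value $1$ on the anchors and values $\tau^-+1\ge\tau^+$ on the terminals, so Lemma 2.2 applies. Let $K(z',z)$ be the probability that it yields $z$. Since adding $1$ preserves weights,

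$$\sum_{z'}\mu_{\tau^-}(z')K(z',z)=\mu_{\tau^+}(z).\tag{5}$$

Suppose that $K(z',z)>0$ and that $(x,z)$ is crossed. Along some $A_1$–$A_3$ path we then have

$$x\le z-1\le z'.$$

By (3), no $A_2$–$A_4$ path has $x>z'$ throughout. Since $x>z'$ on $A_2$, no positive-weight triple $(x,z',\omega)$ has a cluster meeting both $A_2$ and $A_4$. As in step 2, the swap produces $(x,z')$ with probability $w(x)\mu_{\tau^-}(z')/W^-$.

Multiply this by $K(z',z)$, and sum over $z'$ and over all $z$ with $(x,z)$ crossed. By (5), step 3 returns $x$ with probability $w(x)g(x)/W^-$.

Averaging the two steps with the probabilities of step 1 gives $w(x)/(W^++W^-)$. The sum over $x$ is at most $1$, which completes (4). □

**Remark 3.** *Inequality (4) needs log-concave noise. Let $Q=3$ and $\epsilon=e^{-\beta}$. Take one vertex with $\phi_v=(\epsilon^{-2},1,\epsilon^{-2})$ and four terminals of value $2$, one in each $A_i$. As $\epsilon\to0$, we have $Z(\tau)\to1$, whereas $W^\pm\sim4\epsilon^2$.*

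## 4 Expected Running Time

### 4.1 Log-concave noise

Call a quantity *moderate* if it is at most $2^{O(Q)}N^{O(1)}$. We fix $t$ and arrange Theorem 3.3 into a recursion tree that does not depend on the pattern being evaluated.

Each node of the tree is a box $\prod_i[l_i,h_i]$ of patterns, where $i$ ranges over the terminals. The root contains all patterns. A terminal is *live* if $l_i<h_i$, and a box with at most three live terminals is a leaf. In any other box, we divide the live terminals into four consecutive groups $I_1,\dots,I_4$. The box then has six children. Three are obtained by increasing $l$ by one on $I_1$, on $I_3$, or on both. The other three are obtained by decreasing $h$ by one on $I_2$, on $I_4$, or on both.

For a pattern $\tau$ in the box, we use Theorem 3.3 with

$$A_j=\{i\in I_j:\tau(i)=l_i\}\quad(j=1,3),\qquad A_j=\{i\in I_j:\tau(i)=h_i\}\quad(j=2,4).$$

The six modified patterns then lie in the six children, respectively.

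To choose the groups we use exponential weights, as in Berlekamp's analysis of coding with feedback [3].

**Proposition 4.1.** *The groups can be chosen, in polynomial time per node, so that the tree has depth $d=O(Q+\log n)$.*

*Proof.* Put $r_i=2^{h_i-l_i}-1$, and let $\Psi=\sum_{|S|=4}\prod_{i\in S}r_i$, summed over sets of four terminals. At the root $\Psi\le(3n2^Q)^4$, and at a non-leaf $\Psi\ge1$.

At a non-leaf, choose $S$ with probability proportional to its term in $\Psi$, and give $i$ the mass $\Pr\{i\in S\}$. The masses are at most $1$ and sum to $4$. Going around the live terminals, let each of $I_1,I_2,I_3$ be the shortest next run of mass at least $1/4$. Each has mass less than $5/4$, so the remainder $I_4$ has mass greater than $1/4$. Hence, for every $j$,

$$\Pr\{S\cap I_j\ne\emptyset\}\ge\tfrac14\,\mathrm E|S\cap I_j|\ge\tfrac1{16}.$$

Passing to a child at least halves $r_i$ throughout some group. It therefore multiplies $\Psi$ by at most $31/32$. □

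In particular, $C^d$ is moderate for every constant $C$. Call a pattern *basic* if it lies in a leaf. There are at most $Q^36^d$ basic patterns. Put $\epsilon_h=24^{h-d}\gamma$ for $0\le h\le d$.

**Proposition 4.2.** *There are a moderate $T$ and an algorithm with the following property. For each basic pattern $\eta$, it is given a number within relative error $\epsilon_0$ of $Z(\eta)$ and a list of $T$ samples from $\mu_\eta$. It is also given $T$ random bits, and all samples and bits are independent. For any pattern $\tau$, it stops within $T$ steps. With probability at least $1-Q^{-3n}/(20n)$, it returns $Z(\tau)$ within relative error $\gamma$.*

*Proof.* Place $\tau$ at the root, which determines a pattern at every node. We work from the leaves upward. At a node of height $h$, we construct an estimate of its partition function with relative error at most $\epsilon_h$, and a sampling routine with total variation error at most $\epsilon_h$. At a leaf, we use the given number, and the routine reads the next unused sample.

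Consider a node of height $h\ge1$, and write $\epsilon=\epsilon_{h-1}\le10^{-3}$. The children's estimates give numbers $\hat W^\pm$ within relative error $4\epsilon$ of $W^\pm$. Run Figure 2 with these numbers and with the children's routines. The probability in step 1 changes by at most $3\epsilon$, and the samples contribute error at most $3\epsilon$. The outcome of a round, failure included, is thus within total variation distance $6\epsilon$ of the ideal outcome.

The ideal success probability is $p=Z/(W^++W^-)\ge1/2$, where $Z$ is the node's partition function. The node's routine repeats rounds until one succeeds. Its error is at most $2\cdot6\epsilon/p\le\epsilon_h$. Its expected number of calls to children is at most $3/0.49<7$.

To estimate $Z$, run $O(\epsilon^{-2}(d+1))$ rounds and let $\hat p$ be the fraction that succeed. By Hoeffding's inequality, $|\hat p-p|\le7\epsilon$ except with probability $6^{-d-1}/8$. In that case $\hat p(\hat W^++\hat W^-)$ has relative error at most

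$$(1+14\epsilon)(1+4\epsilon)-1\le\epsilon_h.$$

There are fewer than $6^{d+1}$ nodes, so all estimates are accurate with probability at least $7/8$. The expected cost of a routine and the bit length of an estimate grow by at most a constant factor per level, apart from moderate terms. So the expected work up to the first inaccurate estimate is moderate. Stop the computation at eight times this bound. By Markov's inequality, the answer is accurate with probability at least $3/4$. Finally, take the median of $O(n\log Q)$ independent repetitions. □

**Lemma 4.3.** *For any convex system and $\epsilon\in(0,1)$, one can estimate $Z$ within relative error $\epsilon$, with probability at least $3/4$, in worst-case time $2^{O(Q)}(N/\epsilon)^{O(1)}$.*

*Proof.* A *table* for $H_t$ consists of the numbers, samples and bits required in Proposition 4.2. Every evaluation reads the table from its beginning. A table therefore defines a deterministic function $\hat Z_t$ on patterns, computable in moderate time without reference to any other table. Call the table *good* if $\hat Z_t(\tau)$ has relative error at most $\gamma$ for every $\tau$. We set $\hat Z_0=Z_0=1$.

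Suppose that the tables for all $s<t$ are good, and condition on them. Let $\eta$ be a pattern of $H_t$. Apply Figure 1 to $\mu_\eta$, assigning the vertices in the order $v_t,\dots,v_1$. If a prefix $\xi$ assigns $v_t,\dots,v_{s+1}$, then $Z[\xi]$ is an explicit product of weights times $Z_s(\tau)$, where $\tau$ is the pattern that $\xi$ and $\eta$ induce on $H_s$. The earlier tables thus supply all the estimates required by Lemma 3.1.

Consequently, attempts made with fresh random bits give independent and *exact* samples from $\mu_\eta$. Their success probability is exactly $Z_t(\eta)/(2U)\ge0.49$, where $U$ is known. Counting successes therefore estimates $Z_t(\eta)$ to any desired accuracy. The errors of the earlier tables affect neither conclusion.

Use this to estimate $Z_t(\eta)$ within relative error $\epsilon_0$ for all basic $\eta$, with total failure probability at most $1/(20n)$. Then, independently, generate the samples and bits of the new table. There are at most $Q^{3n}$ patterns. By Proposition 4.2 and a union bound, the new table is good with probability at least $1-1/(10n)$. Its expected construction time is moderate.

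With probability at least $0.9$, the tables for all $t<n$ are good. The graph $H_n$ has no terminals, and $O(\epsilon^{-2})$ further attempts estimate $Z$ with failure probability at most $0.05$. Stop the whole computation at twenty times the bound on its expected work up to the first bad table. This adds at most $0.05$ to the failure probability. □

Theorem 1.1, for all convex systems, follows from Lemmas 4.3 and 3.2.

### 4.2 Gaussian noise

Call a convex system *$\alpha$-convex* if every function $k\mapsto\phi_v(k)e^{\alpha k^2}$ is log-concave. The Gaussian posterior is $\alpha$-convex, and the property survives restricting any $\phi_v$ to a subinterval of its support. We show that each vertex of such a system effectively uses few levels, and that these levels can be found.

**Proposition 4.4.** *In an $\alpha$-convex system, let $k_v$ be a most likely value of $x(v)$. For every integer $R\ge0$, each of the events $x(v)>k_v+R$ and $x(v)<k_v-R$ has probability at most $e^{-\alpha R^2}$.*

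*Proof.* Delete the anchor of $v$ and make $v$ a fixed vertex. Write $(k,j)$ for the type with $v$ at $k$ and all anchors at $j$. Its partition function is $F(k-j)$ for a positive function $F$.

In a positive-weight triple of types $(k+1,0)$ and $(k,1)$, the cluster of $v$ contains no anchor, by Lemma 2.1(c). Swapping this cluster is a weight-preserving injection into the triples of types $(k,0)$ and $(k+1,1)$. Hence $F(k+1)F(k-1)\le F(k)^2$.

The law of $x(v)$ is $p(k)\propto\phi_v(k)F(k)$. So, within its support, each ratio $p(k+1)/p(k)$ is at most $e^{-2\alpha}$ times the preceding one. The ratios are at most $1$ for $k\ge k_v$, and therefore $p(k+R+1)\le e^{-\alpha R(R+1)}p(k)$ for these $k$. Sum over $k\ge k_v$. The lower tail is symmetric. □

**Lemma 4.5.** *For an $\alpha$-convex system with $\alpha$ given, one can estimate $Z$ within relative error $\gamma$, with probability at least $3/4$, in worst-case time $2^{O(1/\alpha)}N^{O(1)}$.*

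*Proof.* Put $\theta=\gamma/(2Q)$, and let $R$ be the least positive integer with $2ne^{-\alpha R^2}\le\theta$. Then

$$R=O\big(1+\sqrt{\ln(nQ)/\alpha}\big)=O\big(1/\alpha+\ln(nQ)\big).$$

Let $l_v$ be the least point of the support of $\phi_v$. Let $\pi_j$ be $\pi$ conditioned on $x(v)\le l_v+j$ for all $v$. Each $\pi_j$ is $\alpha$-convex, $\pi_0$ is a point mass, and $\pi_{Q-1}=\pi$.

We can impose this condition by giving $v$ a second anchor $v^*$, fixed at $j$, with edge weight $\mathbf 1[x(v)-x(v^*)\le l_v]$. Apply Lemma 2.2 to the anchor values $(0,j)\le(0,j+1)\le(1,j+1)$. It shows that $\pi_{j+1}$ lies stochastically between $\pi_j$ and the translate of $\pi_j$ by $1$.

Fix a most likely value of each $x(v)$ under $\pi_j$. Call $c\in\mathbb Z^V$ a *centre* for $\pi_j$ if it is within $R$ of these values at every vertex. By Proposition 4.4, a sample from $\pi_j$ is a centre with probability at least $1-\theta$. If $c$ is a centre for $\pi_j$, the same proposition and the stochastic comparison show that the window

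$$\{x:|x(v)-c(v)|\le2R+1\text{ for all }v\}$$

has probability at least $1-\theta$ under both $\pi_j$ and $\pi_{j+1}$.

Restrict $\pi_{j+1}$ to this window and translate each coordinate separately. Translates of log-concave functions are log-concave, so this gives a convex system with $4R+3$ levels. By Section 4.1, we can sample from it in expected time $2^{O(R)}N^{O(1)}$. The sample is a centre for $\pi_{j+1}$ with probability at least $1-2\theta$.

Starting from $\pi_0$, we thus reach a centre for $\pi$ with probability at least $1-\gamma$. We stop if a window has weight zero, or if the time exceeds one hundred times the bound on its expectation. The final window has total weight between $(1-\theta)Z$ and $Z$. Estimate this weight within relative error $\gamma/2$ by Lemma 4.3, taking a median to make the failure probability at most $0.1$. The total failure probability is less than $1/4$. □

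Theorem 1.2 follows from Lemmas 4.5 and 3.2.

### 4.3 The monotone CFTP

An update of the sampler of [19] chooses a uniform vertex and resamples it from its conditional distribution, by inverting the cumulative distribution function at a uniform random number. This update is monotone [19, Theorem 3.2]. Up to a constant factor, the expected cost of CFTP is the expected number of common updates needed for the chains started from $x\equiv Q$ and $x\equiv1$ to meet.

*Proof of Theorem 1.3(a).* Move $x(v)$ from $y(v)$ to a level at distance $j\ge1$. The data energy rises by $\alpha j^2$. The energy of each incident edge changes by at least $\beta(j^2-2j(Q-1))\ge-\beta j(2Q-3)$. The total energy thus rises by at least $j(\alpha-(8Q-12)\beta)\ge4j$. Whatever the neighbouring values, the updated value $x'(v)$ therefore satisfies

$$\mathrm E|x'(v)-y(v)|\le2\sum_{j\ge1}je^{-4j}<\tfrac1{16}.$$

We now follow the path coupling argument of [19]. Take two states at $\ell_1$-distance one. Updating the vertex where they differ removes the difference. Updating one of its at most four neighbours adds at most $1/8$ in expectation. So the expected distance between any two states contracts by a factor $1-1/(2n)$. The two extreme chains differ after $s$ updates with probability at most $nQe^{-s/(2n)}$. □

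For (b), we show that the checkerboard image creates two phases, by the mechanism Dobrushin [4] found for the antiferromagnet. Let $y=1$ on even vertices and $y=Q$ on odd vertices, and put $u(v)=|x(v)-y(v)|$.

**Proposition 4.6.** *Under the assumptions of Theorem 1.3(b), consider the posterior on a square torus of even side $M\ge4$. For any even vertices $v,v'$, we have $u(v)=u(v')$ with probability at least $0.99$. Also, $u(v')$ takes each of the values $0$ and $1$ with probability at least $0.49$.*

*Proof.* On the torus, the energy is the sum over the edges $vv''$ of $\beta J(u(v),u(v''))$, where

$$J(i,j)=\tfrac r4(i^2+j^2)+(Q-1-i-j)^2.$$

Let $f(s)=rs/4+(Q-1-s)^2$. Then $J(i,j)\ge f(i+j)$, with equality when $i+j=1$. The function $f$ is convex, and the bounds on $r$ give $f(0)>f(1)<f(2)$. So for some $c=c(Q,r)>0$, we have $J(i,j)\ge J(0,1)+c$ unless $\{i,j\}=\{0,1\}$.

Call a unit square *regular* if $u$ alternates between $0$ and $1$ around it. We use the chessboard estimate [6, Chapter 10], which holds on an even torus when all edges carry the same symmetric interaction. It states that the probability of prescribed configurations on distinct unit squares is at most $\prod_i p_i^{1/M^2}$. Here $p_i$ is the probability of the torus configuration obtained by repeatedly reflecting the $i$-th square in its sides.

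Reflecting an irregular square gives at least $M^2/2$ edges with excess energy at least $c\beta$. Hence $k$ given squares are all irregular with probability at most $(Q^4e^{-c\beta/2})^k$.

Take a square containing $v$ and one containing $v'$. Suppose that they are not joined by a chain of regular squares in which consecutive squares share a side. Then some set of irregular squares, connected through sides or corners, contains or surrounds one of the two, or winds around the torus. If this set has $k$ squares, it comes within distance $k$ of one of the two. There are at most $C^k$ such sets, for an absolute constant $C$. For large $\beta$, the chain therefore exists with probability at least $0.99$, uniformly in $M$.

Along such a chain, $u$ is constant on the even vertices. Finally, the two regular configurations of a square are equally likely, by reflection symmetry. □

*Proof of Theorem 1.3(b).* Let every vertex be updated at the rings of an independent rate-one Poisson clock. Let $B$ be the ball of radius $\rho=\lfloor L/4\rfloor$ about an even vertex $v$ nearest the middle of the lattice, and put $s=\rho/20$.

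Call $B$ *quiet* if no walk of $\rho$ vertices ending at $v$ is updated in order during $[0,s]$. This fails with probability at most $4^\rho s^\rho/\rho!=o(1)$. If $B$ is quiet, the value at $v$ at time $s$ is a function of the initial values in $B$, and the updates in $B$ determine this function. Let $\mathcal E$ be the event that $B$ is quiet and this function is constant. By monotonicity, $\mathcal E$ holds whenever $B$ is quiet and the extreme chains have met by time $s$.

The event $\mathcal E$ has the same probability on a large even torus. There, start the chain from the posterior, and take a disjoint translate $B'$ of $B$ centred at an even vertex $v'$. On $\mathcal E$, the updates in $B$ determine the value at $v$ at time $s$. If $B'$ is quiet, the value at $v'$ is determined by the initial state and the updates in $B'$, which are independent of the updates in $B$. Applying Proposition 4.6 at time $s$ gives

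$$0.01\ \ge\ \Pr\{u(v)\ne u(v')\}\ \ge\ \Pr\{\mathcal E\}\,(0.49-o(1)).$$

So on the $L\times L$ lattice, the extreme chains have met by time $s$ with probability at most $0.03+o(1)$. With probability $1-o(1)$, at least $ns/2=\Omega(n^{3/2})$ updates occur by that time. □
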